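# Two Paths Suffice for Greedy Distributed Routing of Small Commodities

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stateless multi-commodity flow algorithm of Awerbuch and Khandekar, a commodity earns the right to use an edge by already sending flow over it. It may therefore have to keep many paths open. We ask how many open paths are needed for rerouting that is both fast and safe. For small commodities, the answer is two.

We give a randomized stateless algorithm for the synchronous billboard model in which each commodity uses a main path and at most one *probe* path. In any directed network and from any initial flow, with high probability, it reaches congestion $(1+\epsilon)\mathrm{OPT}+\tilde O(g)$ in $\tilde O(H)$ rounds and stays there forever. Here $H$ bounds the path length, $g$ is a known bound on the ratio of a demand to a capacity, and $\tilde O$ hides powers of $1/\epsilon$ and of the logarithm of the instance size. The algorithm is also *safe*: with high probability, congestion never exceeds its initial value by more than the same multiplicative and additive error.

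One path is not enough. Suppose a single-path algorithm, from every state, raises expected congestion by at most a constant factor per round. Then it needs $\Omega(m)$ rounds to reach any constant approximation on some $m$-edge networks. This holds even with $H=2$, arbitrarily small demands, and unlimited private memory.

## 1 Introduction

This paper asks how many paths a commodity must keep open in order to take part in fast, uncoordinated optimization of a network.

### 1.1 Stateless algorithms on few paths

Awerbuch and Khandekar [AK07] showed that greedy agents who see only the edge loads can minimize congestion to within a factor $1+\epsilon$. Their algorithm has three properties that we want to keep.

- *Statelessness:* an agent remembers only the flow it is currently sending, so any flow is a legal starting point.
- *Safety:* whatever the starting point, congestion never rises much above its initial value.
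- *Fast convergence:* the number of rounds is linear in the path length, and polylogarithmic in the numbers of edges and commodities.

**Speed limits and open paths.** The mechanism behind these properties is a multiplicative speed limit. A commodity may add to an edge a small fraction of what it already sends there, plus a tiny seed. The load then grows slowly, however many commodities want the edge.

In return, each commodity maintains a general fractional flow, with its own rate on every edge. In a connection-oriented network every open path is a tunnel or a subflow, and a connection can afford only a few.

**Rounding is not enough.** When demands are small, randomized rounding [RT87] shows that a near-optimal single-path solution *exists*. The difficulty is getting there. An agent could simulate [AK07] privately and use a random path of the simulated flow. This requires private state, and corrupted state can send everybody onto the same edge at once. We show that such a failure is unavoidable for fast single-path algorithms, and that one extra path removes it.

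**Organization.** Sec. 2 gives the model, Sec. 3 the results, and Sec. 4 earlier work. Sec. 5 describes the algorithm and Sec. 6 its parameters. Appendix A proves safety, Appendices B and C prove convergence, and Appendix D proves the lower bound.

## 2 The statement of the problem

**Multi-commodity flow.** We are given a directed graph with $m\ge2$ edges of capacities $c_e>0$, and $k$ commodities. Commodity $i$ has a demand $d_i>0$ and a nonempty set $\mathcal P_i$ of permitted simple paths from its source to its sink. Each path has between $1$ and $H\le m$ edges. Different commodities may have the same endpoints.

A flow of commodity $i$ is a probability distribution on $\mathcal P_i$. We write $f_i(e)$ for the fraction of the demand that crosses $e$. The load of an edge and the congestion are
$$\ell(e)=\sum_i \frac{d_i f_i(e)}{c_e},\qquad |\mathbf f|=\max_e \ell(e).$$
OPT is the minimum congestion over all flows, with no limit on the number of paths.

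**Billboard model.** Time proceeds in synchronous rounds $t=0,1,\dots$, and $\mathbf f^t$ is the flow before round $t$. In each round all agents read the loads and then change their flows simultaneously.

A *stateless* agent decides using only its own commodity, its current flow, the loads, fresh private coins, and fixed public parameters. In particular it does not know the round number. The public parameters are the capacities, $m$, $k$, $H$, $\epsilon$, and the following number $g$.

**Notation 2.1** The *granularity* $g$ is a number such that $d_i/c_e\le g$ whenever $e$ lies on a path of $\mathcal P_i$. We put $\lambda=\ln(mk/\epsilon)$. The notation $\tilde O$ hides factors polynomial in $\lambda$ and $1/\epsilon$.

## 3 Our results and techniques

**Theorem 3.1 (Two paths suffice)** Let $0<\epsilon\le1/4$. There is a randomized stateless algorithm in which, after the first round, every commodity uses at most two paths. There are
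$$T=O(H\lambda^6/\epsilon^7)\qquad\text{and}\qquad \mathrm{err}=O(g\lambda^4/\epsilon^3)$$
such that the following hold for every instance and every initial flow $\mathbf f^0$.

1. *Safety.* With probability at least $1-(mk)^{-10}$, we have $|\mathbf f^t|\le(1+\epsilon)|\mathbf f^0|+\mathrm{err}$ for all $t\ge0$. The same bound holds for each $\mathbb E|\mathbf f^t|$.
2. *Convergence.* With probability at least $1-(mk)^{-10}$, we have $|\mathbf f^t|\le(1+\epsilon)\mathrm{OPT}+\mathrm{err}$ for all $t\ge T$.
3. *Few changes.* During the first $T$ rounds, each commodity changes its main path $O(\lambda^2/\epsilon)$ times in expectation.

The approximation ratio is thus $1+O(\epsilon)$ once $g\le(\epsilon/\lambda)^4\,\mathrm{OPT}$. This condition does not involve $H$. An additive error of order $g$ is unavoidable: a single commodity on $m$ identical parallel edges has $\mathrm{OPT}=g/m$, while two paths give congestion at least $g/2$.

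For the lower bound we give the agents more power. They may use identifiers, the whole topology, and unlimited private memory. A *state* consists of all current paths and memory contents. An algorithm is *$C$-safe* on a family of instances if, from every state of every instance in the family, the expected congestion after one round is at most $C\max\{1,|\mathbf f|\}$.

**Theorem 3.2 (One path does not suffice)** Let $L\ge3$ divide $n$, and let $N\ge9\ln n$ be an integer. There is a network with at most $4n$ edges and $H=2$ with the following property. Consider the instances on it that have $n^2N$ commodities, each of demand $1/N$ and with all its paths permitted.

For every single-path algorithm that is $C$-safe on these instances, one of them has $1/2\le\mathrm{OPT}\le2$ and an initial flow from which, with probability at least $1/3$,
$$|\mathbf f^t|\ge L/4\qquad\text{for all } t\le \frac{n}{64\,CL}.$$

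For $N=n$ large and $\epsilon$ fixed, the two-path algorithm is 2-safe on the same instances and converges in polylogarithmic time. Private memory therefore cannot replace the second path. What matters is that the flow on the second path appears on the billboard.

**The algorithm.** An agent draws a random cheap path and moves a tiny fraction of its demand onto it. This probe grows geometrically while it remains cheaper than the main path. When it stops being cheaper, or reaches a cap, the agent holds a *lottery*. A probe carrying a fraction $x$ becomes the main path with probability $x$, and is otherwise closed.

**Safety.** Lotteries add noise, which increases any convex potential in expectation. We therefore use as our potential the expected cost *after* all agents have held their lotteries. A lottery preserves this potential in expectation, and the growth of a probe decreases it.

**Convergence.** The analysis of [AK07] follows the flow of one commodity as it builds up along a cheap path. Here nothing builds up, because an agent forgets a closed probe. It might draw path after path that other agents fill first.

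We show that the *prices* retain what the agent forgets. A probe is drawn from the optimal flow of a nonlinear resistor network whose resistances are the prices, plus a small floor. A probe that is blocked witnesses a rise in the effective resistance, of about $1/\tilde O(H)$ times the price of the main path. Effective resistances are bounded in aggregate, and in expectation they fall only slowly. Hence few probes, weighted by cost, are blocked.

Two points need care. First, lottery noise can lower an effective resistance. We charge this loss to the growth of the same probes one round earlier (Lemmas B.1 and B.3). Second, future prices depend on the paths that were drawn. We handle this with a concentration bound that holds simultaneously for all price thresholds (Sec. B.3).

| Reference | Setting | Paths per commodity | Guarantee | Rounds |
|---|---|---|---|---|
| [AK07] | stateless | up to $m$ | $(1+\epsilon)\mathrm{OPT}$ | $\tilde O(H)$ |
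| [KMT07] | fluid model | fixed number | optimal welfare | asymptotic |
| [ZHR23] | undirected, $\{0,1\}$ demands | logarithmic | polylogarithmic ratio | centralized |
| Thm. 3.1 | stateless, safe | 2 | $(1+\epsilon)\mathrm{OPT}+\tilde O(g)$ | $\tilde O(H)$ |
| Thm. 3.2 | $O(1)$-safe, $H=2$ | 1 | any constant ratio | $\Omega(m)$ |

*Figure 1: Our results and earlier work.*

## 4 Existing results

**Stateless fractional algorithms.** The closest work is [AK07]. We take from it the model, the profit threshold for rerouting, multiplicative growth from a small seed, and the principle that loads should fall more slowly than they may rise. Fischer, Räcke and Vöcking [FRV06] earlier used multiplicative replication to reach approximate Wardrop equilibria. Neither algorithm is designed to keep few paths open.

We match the round bound of [AK07] up to polylogarithmic factors. Unlike that algorithm, ours is randomized and needs small demands.

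**Concurrent single-path dynamics.** Even-Dar and Mansour [EM05] and Berenbrink et al. [BFG+07] study agents who can all use the same parallel links. Ackermann et al. [ABFH09] treat networks with a common source and sink. They prove that a potential is a supermartingale, and that imitation quickly reaches an approximate equilibrium among the paths in use.

In these settings the agents are interchangeable, so each can estimate how many others will make the same move. Theorem 3.2 shows what happens when they cannot.

**Few paths.** Key, Massoulié and Towsley [KMT07] propose keeping a small set of paths and resampling it at random. They prove convergence to optimal welfare in a fluid model. Our probes are a form of such resampling, with a worst-case round bound for finitely many concurrent agents.

Zuzic, Haeupler and Roeyskoe [ZHR23] show that a few paths chosen in advance give a polylogarithmic ratio in undirected graphs, when the rates are optimized centrally. We know of no earlier billboard algorithm for general networks that is safe, uses constantly many paths per commodity, and converges in $\tilde O(H)$ rounds.

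**Tools.** Our potential is a conditional expectation under randomized rounding, in the spirit of [RT87, Rag88]. Lemma B.2(a) is a power-law version of the concavity of resistor networks [SH56]. Using the growth of effective resistance to bound the number of bad steps is the idea behind width reduction [CKM+11, AKPS19]. We prove the forms that we need.

## 5 Description of the algorithm

### 5.1 Prices, probes and lotteries

From here on we assume $\epsilon\le1/100$. Theorem 3.1 is obtained by running the algorithm with $\epsilon/25$. The parameters $p,b,\beta,\delta,x_0$ are fixed in Sec. 6.

**Routing metric.** The *padded load* and the *price* of an edge are
$$z_e=b+\ell(e),\qquad w_e=z_e^{\,p}/c_e .$$
The price $w(P)$ of a path is the sum of its edge prices.

**Flows.** A flow is *single* if it uses one path $P$. It is a *probe state* $(P,Q,x)$ if it sends a fraction $1-x$ on $P$ and a fraction $x\in[x_0,\delta]$ on $Q\ne P$. In both cases $P$ is the *main path*.

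**Drawing a probe.** Let $\psi(y)=y^{1+1/p}$. Given prices $w$ and a main path $P$, define
$$\hat w_e=w_e+\frac{\epsilon}{H}\,w(P),\qquad D_i(w,P)=\min_y\sum_e\hat w_e\,\psi(y_e).\tag{1}$$
Here $y$ ranges over the convex hull of the incidence vectors of the paths in $\mathcal P_i$. We call $D_i$ the *effective resistance*. The minimizer $y$ is unique. The agent draws $Q\in\mathcal P_i$ from any distribution satisfying
$$\Pr[e\in Q]\le y_e+2^{-p}\qquad\text{for all }e.\tag{2}$$
An exact path decomposition of $y$ will do. The slack in (2) also allows an approximate one, which the ellipsoid method finds in polynomial time given a shortest-path oracle for $\mathcal P_i$ [GLS88].

### 5.2 Detailed description

> Read the loads, compute the prices $w$, and execute the first case that applies.
>
> 1. **Open.** If the flow is single, on $P$, draw $Q$ as in (2). If $w(Q)\le(1-\epsilon)w(P)$, move to $(P,Q,x_0)$. Otherwise stay on $P$.
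> 2. **Grow.** If the flow is a probe state $(P,Q,x)$ with $w(Q)\le(1-\epsilon)w(P)$ and $(1+\beta)x\le\delta$, move to $(P,Q,(1+\beta)x)$.
> 3. **Lottery.** Pick one of the current paths, with probability equal to the fraction it carries. Put the whole demand on it.

*Figure 2: One round for commodity $i$.*

Case 3 also handles arbitrary initial flows. At every time $t\ge1$, each flow is therefore single or a probe state. We write $P_i^t$ for its main path.

## 6 The choice of parameters

Put $\alpha=\exp(\epsilon)$, and note that $\lambda>5$.

**Exponent and padding.** We set
$$p=\lceil 20\lambda/\epsilon\rceil,\qquad \eta=\frac1{100p^4},\qquad b=\frac g\eta .$$
Then $\alpha^{-p}\le\exp(-20\lambda)$. A single commodity contributes at most an $\eta$ fraction of any padded load, and $b\le z_e\le(1+k)b$ always.

**Growth rate and lifetime.** We set
$$\beta=\frac{\epsilon}{100p},\qquad \tau=\lceil\log_{1+\beta}(k/\beta)\rceil+3 .$$
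With this $\beta$, concurrent growth changes prices by much less than the profit margin $\epsilon$. We have $p^2\beta\ge1$ and $\ln(k/\beta)\le4\lambda$. Hence $1\le\beta\tau\le9\lambda$ and $\tau\le\exp(5\lambda)$.

**Cap and seed.** We set
$$\kappa=\frac{\epsilon^2}{10^5\,pH},\qquad \delta=\frac{\kappa}{p\beta\tau},\qquad x_0=\frac{\beta\delta}{k}.$$
Over $\tau$ rounds, prices drift down by a fraction $O(\kappa)$. This must be small compared with the rise witnessed by a blocked probe, which is where the factor $H$ enters.

A probe can grow at most $\tau-3$ times. Also $\delta\le\kappa/p$, and
$$\tau=O(\lambda^2/\epsilon^2),\qquad 1/\delta=O(H\lambda^3/\epsilon^4).\tag{3}$$

## Summary and open problems

For small commodities, a main path and one probe give safe convergence to near-optimal congestion in $\tilde O(H)$ rounds. With one path, safety forces a number of rounds linear in the size of the network.

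Three questions remain open.

- Our convergence proof uses synchronous rounds. Does it extend to drifting clocks?
- Can the additive error be reduced to the $O(g\log m/\epsilon)$ of offline randomized rounding?
- Can a stateless single-path algorithm converge quickly if it may overshoot without limit?

# Appendix: Proofs

## A The rounded potential

We write $\mathbb E_t$ for expectation conditioned on all rounds before round $t$. A *raise* is the opening or growth of a probe. It moves a fraction $\Delta_i\le\beta\delta$ of the demand from the main path to the probe.

Let $\tilde{\mathbf f}^{t+1}$ be the flow obtained from $\mathbf f^t$ by performing only the lotteries of round $t$. Performing the raises as well gives $\mathbf f^{t+1}$. A tilde marks any quantity computed from $\tilde{\mathbf f}$.

### A.1 Rounded loads

Fix an edge $e$ and numbers $f_i(e)\in[0,1]$, equal to zero for commodities that cannot use $e$. Let $X_i$ be independent Bernoulli variables with means $f_i(e)$, and define
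$$S_e=b+\sum_i\frac{d_i}{c_e}X_i,\qquad M_{e,q}=\mathbb E[S_e^{\,q}],\qquad \xi_e=\frac1{z_e}\sum_{i:\,f_i(e)<1-\delta}\frac{d_if_i(e)}{c_e}.$$
At times $t\ge1$, $\xi_e$ is the share of the padded load due to probes.

The function $M_{e,q}$ is affine in each $f_i(e)$. Lotteries are independent and preserve each $f_i(e)$ in expectation. Hence *lotteries preserve $M_{e,q}$ in expectation*.

**Lemma A.1** For $1\le|q|\le3p^2$,
$$z_e^{\,q}\le M_{e,q}\le z_e^{\,q}\exp\big(2q^2\eta(\xi_e+\delta)\big).$$

*Proof.* The lower bound is Jensen's inequality.

For the upper bound, number the commodities so that those with $f_i(e)<1-\delta$ are $1,\dots,h$. Put $\mu_j=d_jf_j(e)/c_e$ and $B_j=b+\sum_{i\ge j}\mu_i$. Let $S^{(j)}=\mathbb E[S_e\mid X_1,\dots,X_j]$, so that $S^{(j-1)}\ge B_j$.

Write $S^{(j)}=S^{(j-1)}(1+\zeta_j)$. Then $|\zeta_j|\le\eta$. Given the earlier variables, $\zeta_j$ has mean zero and variance at most
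$$\frac{g\mu_j(1-f_j(e))}{B_j^2}\ \le\ v_j:=g\,(1-f_j(e))\Big(\frac1{B_{j+1}}-\frac1{B_j}\Big).$$
Taylor's theorem gives $(1+\zeta)^q\le1+q\zeta+2q^2\zeta^2$ for $|\zeta|\le\eta$. Therefore $M_{e,q}\le z_e^q\exp(2q^2\sum_jv_j)$. The sums telescope:
$$\sum_{j\le h}v_j\le g\Big(\frac1{B_{h+1}}-\frac1{z_e}\Big)=\frac{g\,\xi_e}{B_{h+1}}\le\eta\xi_e,\qquad \sum_{j>h}v_j\le\frac{g\delta}b=\eta\delta.\qquad\square$$

The derivative of $M_{e,q}$ in $f_i(e)$ is the expected change in $S_e^q$ when $X_i$ goes from 0 to 1. By the mean value theorem, it equals $q(d_i/c_e)M_{e,q-1}$ up to a factor $(1+\eta)^{|q-1|}$ in either direction. Put $r=2p^2$. For commodities that can use $e$, Lemma A.1 gives
$$\alpha^{-1/100}\le\frac{\partial M_{e,p+1}/\partial f_i(e)}{(p+1)\,d_iw_e}\le\alpha^{1/100},\tag{4}$$
$$0\le-\frac{\partial M_{e,-r}}{\partial f_i(e)}\le2r\,\frac{d_i}{c_e}\,z_e^{-r-1}.\tag{5}$$

**Definition A.2** The *potential* is $\Phi=\sum_ez_e^{p+1}$, and the *rounded potential* is $\Psi=\sum_eM_{e,p+1}$. By Lemma A.1, $\Phi\le\Psi\le\alpha\Phi$.

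### A.2 Basic properties

**Lemma A.3**

(a) Apply the raises of round $t$, wholly or partly, to $\mathbf f^t$ or to $\tilde{\mathbf f}^{t+1}$. Then each $f_i(e)$ retains at least a $1-2\beta\delta$ fraction of its value, and each $z_e$ grows by a factor of at most $1+\beta$. In particular, each price changes by a factor of at most $\alpha^{1/100}$ in either direction.

(b) For $t\ge1$, we have $\tilde w_e^t/w_e^t\le1-p\beta\xi_e^t/4+4p\beta\delta$.

*Proof.* (a) A raise lowers $f_i(e)$ only on the main path, where $f_i(e)\ge1/2$, and by at most $\beta\delta$. It increases $f_i(e)$ by at most $\beta f_i(e)+x_0$. So $z_e$ increases by at most $\beta\ell(e)+kgx_0\le\beta z_e$.

(b) If $0<f_i^t(e)<1-\delta$, then $e$ is on the probe of $i$ and not on its main path. Every probe present at time $t$ was raised in round $t-1$, so $\tilde f_i^t(e)\le(1-\beta/2)f_i^t(e)$. For all other commodities, $\tilde f_i^t(e)\le(1+2\beta\delta)f_i^t(e)$.

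Thus $\tilde z_e^t/z_e^t\le1-\beta\xi_e^t/2+2\beta\delta$. Raise this to the power $p$, and use $\exp(-a+c)\le1-a/2+2c$ for $a,c\in[0,1]$. $\square$

Define the *profit* of round $t$ as a sum over its raises,
$$\Pi^t=\sum_i d_i\Delta_i\,\big(w^t(P_i)-w^t(Q_i)\big),$$
where $P_i$ and $Q_i$ are the main path and the probe. Every term is nonnegative.

**Lemma A.4** For all $t\ge0$, $\ \mathbb E_t\Psi^{t+1}\le\Psi^t-\frac p2\,\mathbb E_t\Pi^t$.

*Proof.* Condition also on the paths drawn in round $t$, which determines the raises. Let $\mathbf f^+$ be $\mathbf f^t$ with only the raises applied. The lotteries leave the expected value of $\Psi$ at $\Psi(\mathbf f^+)$.

By (4) and Lemma A.3(a), along the segment from $\mathbf f^t$ to $\mathbf f^+$, the derivative $\partial\Psi/\partial f_i(e)$ is within a factor $1\pm\epsilon/25$ of $(p+1)d_iw_e^t$. Hence
$$\Psi(\mathbf f^+)-\Psi^t\le(p+1)\sum_id_i\Delta_i\Big(w^t(Q_i)-w^t(P_i)+\tfrac{2\epsilon}{25}w^t(P_i)\Big).$$
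Every raise satisfies $w^t(P_i)-w^t(Q_i)\ge\epsilon w^t(P_i)$, and the claim follows. $\square$

### A.3 Safety

By Lemma A.4, $\Psi^t$ is a nonnegative supermartingale. We use Ville's maximal inequality: for every fixed $t_0$ and every $a>0$,
$$\Pr\Big[\sup_{t\ge t_0}\Psi^t\ge a\Big]\le\mathbb E\Psi^{t_0}/a.\tag{6}$$

**Corollary A.5** With probability at least $1-\exp(-19\lambda)$, we have $b+|\mathbf f^t|\le\alpha(b+|\mathbf f^0|)$ for all $t$. The same bound holds in expectation for each $t$.

*Proof.* We have $(b+|\mathbf f^t|)^{p+1}\le\Psi^t$ and $\Psi^0\le2m(b+|\mathbf f^0|)^{p+1}$. By (6), the failure probability is at most $2m\alpha^{-p}\le\exp(-19\lambda)$. The bound in expectation follows from Jensen's inequality and $(2m)^{1/(p+1)}\le\alpha$. $\square$

## B Dynamics of prices and probes

### B.1 Prices fall slowly

**Lemma B.1** Let $t\ge1$, and let $u$ be a stopping time with $t<u\le t+2\tau$.

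(a) For every edge, $\mathbb E_t\,(w_e^t/\tilde w_e^u)^{2p}\le2$.

(b) Let $A(w)=\sum_ea_ew_e$, where the coefficients are nonnegative, not all zero, and known at time $t$. Put $R=\big(A(w^t)/A(\tilde w^u)\big)^p$. Then
$$1+\mathbb E_t\,\frac{1-R^2}{2p}\ \ge\ \frac{A(\tilde w^t)}{A(w^t)}-25\kappa .$$

*Proof.* Fix $e$ and let $Z=M_{e,-r}$. By (5) and Lemma A.1, $Z$ is nonincreasing in each variable, and
$$\sum_if_i(e)\,\Big|\frac{\partial Z}{\partial f_i(e)}\Big|\le2rz_e^{-r}\le2rZ .$$
Scaling all $f_i(e)$ by $\theta\le1$ therefore multiplies $Z$ by at most $\theta^{-2r}$. By Lemma A.3(a), for every $j\ge1$,
$$\mathbb E_jZ(\tilde{\mathbf f}^{j+1})=Z(\mathbf f^j)\le\exp(5r\beta\delta)\,Z(\tilde{\mathbf f}^j).$$
Optional stopping gives
$$\mathbb E_tZ(\tilde{\mathbf f}^u)\le\exp(10r\beta\delta\tau)Z(\mathbf f^t)=\exp(20p\kappa)Z(\mathbf f^t).$$
Apply Lemma A.1 on both sides, with $2r^2\eta=0.08$:
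$$\mathbb E_t\Big(\frac{w_e^t}{\tilde w_e^u}\Big)^{2p}\le\exp\big(20p\kappa+0.08(\xi_e^t+\delta)\big)\le1+41p\kappa+0.16\,\xi_e^t .$$
This proves (a).

By Lemma A.3(b) and $p^2\beta\ge1$, we have $2p(1-\tilde w_e^t/w_e^t)\ge\xi_e^t/2-8p\kappa$. So
$$\mathbb E_t\Big(\frac{w_e^t}{\tilde w_e^u}\Big)^{2p}\le1+2p\Big(1-\frac{\tilde w_e^t}{w_e^t}\Big)+50p\kappa .$$
Average this over the edges with weights $a_ew_e^t/A(w^t)$. Since $\zeta\mapsto\zeta^{-2p}$ is convex, the averaged left side is at least $\mathbb E_tR^2$. Rearranging gives (b). $\square$

### B.2 Effective resistance

**Lemma B.2** Let $\hat w$ and $y$ be as in (1), for prices $w$ and main path $P$.

(a) Let $w'$ be other positive prices, define $\hat w'$ using the same $P$, and put $R_e=(\hat w_e/\hat w'_e)^p$. Then
$$D_i(w',P)\ge\sum_e\hat w_e\psi(y_e)\Big(1+\frac{1-R_e}p\Big).$$

(b) $D_i(w,P)\le w(Q)+\epsilon w(P)$ for every $Q\in\mathcal P_i$.

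(c) If $Q$ is drawn as in (2) and $a\ge0$, then $\mathbb E\min\{a,\hat w(Q)\}\le\alpha^2D_i(w,P)+\epsilon a$.

*Proof.* (a) Let $y'$ be the minimizer for $w'$. The weighted AM–GM inequality gives
$$\hat w'_e\psi(y'_e)+\tfrac1pR_e\hat w_e\psi(y_e)\ge\big(1+\tfrac1p\big)\hat w_e\,y_e^{1/p}y'_e .$$
First-order optimality of $y$ gives $\sum_e\hat w_ey_e^{1/p}y'_e\ge\sum_e\hat w_e\psi(y_e)$. Sum the first inequality over $e$ and apply the second.

(b) Substitute the incidence vector of $Q$ in (1).

(c) If $y_e\ge\alpha^{-p}$, then $y_e+2^{-p}\le\alpha y_e\le\alpha^2\psi(y_e)$. The probability that $Q$ contains any other edge is at most $2m\alpha^{-p}\le\epsilon$. $\square$

Write $D_i^t=D_i(w^t,P_i^t)$ and $\tilde D_i^t=D_i(\tilde w^t,P_i^t)$. By Lemma A.3(a), they differ by a factor of at most $\alpha^{1/100}$.

**Lemma B.3** Let $t$ and $u$ be as in Lemma B.1, and let $\hat w,y$ be given by (1) for commodity $i$ at time $t$. Then
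$$\mathbb E_t\tilde D_i^u\ge(1-60\kappa)\tilde D_i^t+\frac1{4p}\,\mathbb E_t\sum_e\hat w_e\psi(y_e)\,\mathbf 1[\tilde w_e^u\ge\alpha\hat w_e].\tag{7}$$
Also, for every edge,
$$\mathbb E_t\tilde w_e^u\ge(1-60\kappa)\tilde w_e^t+\frac\epsilon2\,\mathbb E_t\big[\tilde w_e^u\,\mathbf 1[\tilde w_e^u\ge\alpha w_e^t]\big].\tag{8}$$

*Proof.* Let $U$ be the right side of Lemma B.2(a) with $w=w^t$, $w'=\tilde w^u$ and $P=P_i^t$. Then $U\le2D_i^t$ always, and $\tilde D_i^u\ge U$ unless the main path has changed.

The probe fractions that $i$ submits to lotteries during $2\tau$ rounds sum to at most $\delta+2\tau\beta\delta\le\kappa$. So its main path changes with probability at most $\kappa$, and
$$\mathbb E_t\tilde D_i^u\ge\mathbb E_tU-2\kappa D_i^t .$$

To bound $\mathbb E_tU$, use the identity
$$1+\frac{1-R_e}p=\Big(1+\frac{1-R_e^2}{2p}\Big)+\frac{(1-R_e)^2}{2p}.$$
Apply Lemma B.1(b) to the first term, with $A_e(w)=w_e+\epsilon w(P_i^t)/H$. The total contribution of these terms to $\mathbb E_tU$ is at least
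$$\sum_eA_e(\tilde w^t)\psi(y_e)-25\kappa D_i^t\ \ge\ \tilde D_i^t-25\kappa D_i^t .$$
The second term is nonnegative. It is at least $1/(4p)$ when $\tilde w_e^u\ge\alpha\hat w_e$, since then $R_e\le\alpha^{-p}$. As $D_i^t\le2\tilde D_i^t$, this proves (7).

For (8), note that every $\zeta>0$ satisfies
$$\zeta\ge1+\frac{1-\zeta^{-2p}}{2p}+\frac\epsilon2\,\zeta\,\mathbf 1[\zeta\ge\alpha].$$
For $\zeta<\alpha$ this is the tangent-line bound for $\zeta^{-2p}$ at 1. For $\zeta\ge\alpha$ it follows from $(1-\epsilon/2)\alpha\ge1+1/(2p)$. Put $\zeta=\tilde w_e^u/w_e^t$, apply Lemma B.1(b) with $A(w)=w_e$, and use $w_e^t\le2\tilde w_e^t$. $\square$

We collect the quantities in (7) and (8) into the *resistance potential*
$$\Lambda^t=\sum_id_i\tilde D_i^t+b\sum_ec_e\tilde w_e^t .$$
Put $z^*=b+\mathrm{OPT}$ and $\Phi^*=m(\alpha^{20}z^*)^{p+1}$.

**Lemma B.4** For $t\ge1$, we have $\Lambda^t\le2\Psi^t$ and $\Lambda^t\le(\alpha^{-20}+2\epsilon)\tilde\Phi^t+\Phi^*$.

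*Proof.* We omit the index $t$. Main paths carry at least a $1-\delta$ fraction of the demand, so
$$\sum_id_i\tilde w(P_i)\le\frac1{1-\delta}\sum_e\tilde\ell(e)\,\tilde z_e^{\,p}.$$
Lemma B.2(b) with $Q=P_i$ gives $\Lambda\le\frac{1+\epsilon}{1-\delta}\tilde\Phi$. This is at most $2\Psi$ by Lemma A.3(a).

Averaging Lemma B.2(b) over the paths of an optimal flow gives $\Lambda\le z^*\sum_e\tilde z_e^{\,p}+2\epsilon\tilde\Phi$. The term $z^*\tilde z_e^{\,p}$ is at most $\alpha^{-20}\tilde z_e^{\,p+1}$ if $\tilde z_e\ge\alpha^{20}z^*$, and at most $(\alpha^{20}z^*)^{p+1}$ otherwise. $\square$

### B.3 Partitioning the commodities

For the rest of Appendix B, fix an interval that starts at $s\ge1$ and ends at $u=s+2\tau$. Intervals are used only in the analysis. Put
$$W=\tilde w^u,\qquad P_i=P_i^{s+1},\qquad a_i=w^s(P_i),\qquad\Gamma=\sum_id_ia_i .$$
We claim that
$$\Gamma\le k\Phi^s,\qquad\quad \Phi^s-b\sum_ec_ew_e^s\ \le\ \mathbb E_s\Gamma\ \le\ 2\Phi^s.\tag{9}$$
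The first bound holds because $d_i/c_e\le g\le z_e$ on $P_i$. For the others, let $\bar a_i=\sum_ef_i^s(e)w_e^s$, so that $\sum_id_i\bar a_i=\Phi^s-b\sum_ec_ew_e^s$. If $i$ is single or holds a lottery in round $s$, then $\mathbb E_sa_i=\bar a_i$. If it grows a probe, the probe is cheaper than $P_i$, so $(1-\delta)a_i\le\bar a_i\le a_i$. This proves (9).

Let $\sigma_i$ be the first time after $s$ at which the flow of $i$ is single. It is a stopping time with $s<\sigma_i<s+\tau$. Let $Q_i$ be the path that $i$ draws in round $\sigma_i$, and let $\hat w_{ie},y_{ie}$ be the values in (1) used for this draw.

We call commodity $i$

- *migrant* if $P_i^{\sigma_i}\ne P_i$;
- *blocked* if it is not migrant and $W_e\ge\alpha^2\hat w_{ie}$ for some $e\in Q_i$;
- *free* otherwise.

Let $\Gamma_{\rm mig}$ and $\Gamma_{\rm blk}$ be the parts of $\Gamma$ due to the first two classes. A commodity holds at most one lottery between times $s+1$ and $\sigma_i$, so
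$$\mathbb E_s\Gamma_{\rm mig}\le\delta\,\mathbb E_s\Gamma\le\epsilon\Phi^s.\tag{10}$$

A *threshold* for $e$ is an integer power of $\alpha$ in the range $[b^p/c_e,\ ((1+k)b)^p/c_e]$ of possible prices. There are at most $p^2$ thresholds per edge. Let $\mathcal G$ be the event that both of the following hold.

- **(G1)** For all $e$ and all $s\le t<u$, we have $\alpha^{-1}w_e^s\le w_e^t\le\alpha W_e$.
- **(G2)** For all $e$ and all thresholds $\theta$ for $e$,
$$\sum_{i:\,\hat w_{ie}\le\theta}d_i\hat w_{ie}\mathbf 1[e\in Q_i]\ \le\ 4\sum_{i:\,\hat w_{ie}\le\theta}d_i\hat w_{ie}\psi(y_{ie})+bc_e\theta .$$

**Lemma B.5** Given the history up to time $s$, the event $\mathcal G$ fails with probability at most $\epsilon/k$.

*Proof.* If an inequality in (G1) fails, then either $\tilde w_e^t<\alpha^{-1/2}w_e^s$ with $t>s$, by Lemma A.3(a), or $\tilde w_e^u<\alpha^{-1}w_e^t$. By Lemma B.1(a) and Markov's inequality, each such event has probability at most $2\alpha^{-p}$.

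For (G2), fix $e$ and $\theta$, and put
$$Y_i=\frac{d_i\hat w_{ie}}{gc_e\theta}\,\mathbf 1[\hat w_{ie}\le\theta,\ e\in Q_i]\in[0,1],\qquad\mu_i=\mathbb E_{\sigma_i}Y_i .$$
Draws made in the same round are conditionally independent, and $\exp(Y_i)\le1+2Y_i$. Exposing the rounds in order therefore gives $\mathbb E_s\exp\sum_i(Y_i-2\mu_i)\le1$. Except with probability $\exp(-1/(2\eta))$, it follows that
$$\sum_iY_i\le2\sum_i\mu_i+\frac1{2\eta}.$$
Multiply by $gc_e\theta$, and use (2) together with $y+2^{-p}\le2\psi(y)+2^{1-p}$. The additive terms total at most $(4k2^{-p}g+b/2)\,c_e\theta\le bc_e\theta$. This gives (G2) for the chosen $e$ and $\theta$.

The total failure probability is at most
$$8m\tau\alpha^{-p}+mp^2\exp(-50p^4)\le\exp(-\lambda)\le\epsilon/k.\qquad\square$$

### B.4 Free commodities make a profit

**Lemma B.6**
$$\frac2\delta\,\mathbb E_s\sum_{t=s}^{u-1}\Pi^t\ \ge\ (1-7\epsilon)\Psi^s-\alpha^6\,\mathbb E_s\Lambda^u-\mathbb E_s[\Gamma_{\rm blk}\mathbf 1_{\mathcal G}].$$

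*Proof.* Put $h_i=\min\{a_i,\hat w_i(Q_i)\}$ and $\pi_i=(1-2\epsilon)a_i-\alpha^3h_i$.

Suppose that $\mathcal G$ holds, $i$ is free, and $\pi_i>0$. Then $h_i=\hat w_i(Q_i)$. By (G1), for all $s\le t<u$,
$$w^t(Q_i)\le\alpha W(Q_i)\le\alpha^3h_i=(1-2\epsilon)a_i-\pi_i\le(1-\epsilon)w^t(P_i)-\pi_i .$$
So the probe $Q_i$ is opened in round $\sigma_i$ and grows beyond $\delta/2$ before time $u$. Its raises earn a total profit of at least $\delta d_i\pi_i/2$.

Since all profits are nonnegative and $\pi_i\le a_i$, in every outcome
$$\frac2\delta\sum_t\Pi^t\ge\sum_id_i\pi_i-\Gamma\,\mathbf 1_{\neg\mathcal G}-\Gamma_{\rm mig}-\Gamma_{\rm blk}\mathbf 1_{\mathcal G}.$$
By (9), (10) and Lemma B.5, each of $\Gamma\mathbf 1_{\neg\mathcal G}$ and $\Gamma_{\rm mig}$ has expectation at most $\epsilon\Phi^s$.

It remains to bound $\sum_i d_i\pi_i$. Apply Lemma B.2(c) at time $\sigma_i$. Then apply (7) from $\sigma_i$ to $u$, separately on each event $\{\sigma_i=t\}$. This gives
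$$\mathbb E_sh_i\le\alpha^2\,\mathbb E_sD_i^{\sigma_i}+\epsilon\,\mathbb E_sa_i\le\alpha^3\,\mathbb E_s\tilde D_i^u+\epsilon\,\mathbb E_sa_i .$$
Also $w_e^s\le\alpha\,\mathbb E_sW_e$, by (8) and Lemma A.3(a). Together with (9), these yield
$$\mathbb E_s\sum_id_i\pi_i\ \ge\ (1-4\epsilon)\mathbb E_s\Gamma-\alpha^6\,\mathbb E_s\sum_id_i\tilde D_i^u\ \ge\ (1-4\epsilon)\Phi^s-\alpha^6\,\mathbb E_s\Lambda^u .$$
Finally, $(1-6\epsilon)\Phi^s\ge(1-7\epsilon)\Psi^s$. $\square$

### B.5 Blocked commodities witness a rise in resistance

**Lemma B.7**
$$\mathbb E_s[\Gamma_{\rm blk}\mathbf 1_{\mathcal G}]\ \le\ \frac{32pH}\epsilon\big(\mathbb E_s\Lambda^u-\Lambda^s\big)+\epsilon\Psi^s .$$

*Proof.* Assume that $\mathcal G$ holds. If $i$ is not migrant, then (1) and (G1) give $\hat w_{ie}\ge\epsilon w^{\sigma_i}(P_i)/H\ge\epsilon a_i/(2H)$ for every $e$. Charging each blocked commodity to an edge that blocks it, we get
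$$\Gamma_{\rm blk}\le\frac{2H}\epsilon\sum_eN_e,\qquad\text{where}\quad N_e=\sum_{i:\,\alpha^2\hat w_{ie}\le W_e}d_i\hat w_{ie}\mathbf 1[e\in Q_i].$$

Suppose $N_e>0$. Then $W_e\ge\alpha^2w_e^{\sigma_i}$ for some $i$. Hence $W_e\ge\alpha w_e^s$ by (G1), and there is a threshold $\theta\in[\alpha^{-2}W_e,\alpha^{-1}W_e)$. By (G2) for this threshold,
$$N_e\le4\sum_id_i\hat w_{ie}\psi(y_{ie})\mathbf 1[W_e\ge\alpha\hat w_{ie}]+bc_eW_e\mathbf 1[W_e\ge\alpha w_e^s].\tag{11}$$
The right side is nonnegative, so it bounds $N_e\mathbf 1_{\mathcal G}$ in every outcome.

Apply (7) from $s$ to $\sigma_i$, discarding its last term, and then from $\sigma_i$ to $u$. This gives
$$\mathbb E_s\tilde D_i^u-(1-120\kappa)\tilde D_i^s\ge\frac1{4p}\,\mathbb E_s\sum_e\hat w_{ie}\psi(y_{ie})\mathbf 1[W_e\ge\alpha\hat w_{ie}].$$
This bounds the first term of (11). Inequality (8), from $s$ to $u$, bounds the second. Since $2/\epsilon\le16p$,
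$$\mathbb E_s\sum_eN_e\mathbf 1_{\mathcal G}\le16p\big(\mathbb E_s\Lambda^u-(1-120\kappa)\Lambda^s\big).$$
The lemma follows from $\Lambda^s\le2\Psi^s$ and $(32pH/\epsilon)\cdot240\kappa\le\epsilon$. $\square$

## C Final running time bounds

### C.1 Progress in one interval

Put $\gamma=8p^2\delta H/\epsilon$ and $F^t=\Psi^t-\gamma\Lambda^t$. Since $\gamma\le1/4$, Lemma B.4 gives $\Psi^t/2\le F^t\le\Psi^t$.

**Theorem C.1** For every $s\ge1$,
$$\mathbb E_sF^{s+2\tau}\le\Big(1-\frac{p\delta\epsilon}2\Big)F^s+\frac{p\delta}2\,\Phi^* .$$

*Proof.* Let $u=s+2\tau$. Lemmas A.4, B.6 and B.7 give
$$\mathbb E_s\Psi^u\le\Psi^s-\frac{p\delta}4\Big((1-8\epsilon)\Psi^s-\alpha^6\,\mathbb E_s\Lambda^u\Big)+\gamma\big(\mathbb E_s\Lambda^u-\Lambda^s\big).$$
Lotteries preserve $\Psi$ in expectation, so $\mathbb E_s\tilde\Phi^u\le\mathbb E_s\tilde\Psi^u=\mathbb E_s\Psi^{u-1}\le\Psi^s$. By Lemma B.4,
$$\alpha^6\,\mathbb E_s\Lambda^u\le(\alpha^{-14}+2\epsilon\alpha^6)\Psi^s+2\Phi^*\le(1-10\epsilon)\Psi^s+2\Phi^* .$$
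Hence $\mathbb E_sF^u\le F^s-\frac{p\delta}2(\epsilon\Psi^s-\Phi^*)$. Now use $\Psi^s\ge F^s$. $\square$

### C.2 Proof of Theorem 3.1

Let $J=\lceil4\lambda/(\delta\epsilon)\rceil$ and $T=1+2\tau J$. By (3), $T=O(H\lambda^6/\epsilon^7)$.

Every padded load is at most $(1+k)b$, so $F^1\le2\exp(2p\lambda)\Phi^*$. Applying Theorem C.1 $J$ times gives $\mathbb EF^T\le(2+1/\epsilon)\Phi^*$. Therefore
$$\mathbb E\Psi^T\le3\Phi^*/\epsilon\le\exp(2\lambda)\,(\alpha^{20}z^*)^{p+1}.$$
By (6), except with probability $\exp(2\lambda)\alpha^{-p}\le\exp(-18\lambda)$, we have $b+|\mathbf f^t|\le\alpha^{21}z^*$ for all $t\ge T$. This implies
$$|\mathbf f^t|\le(1+25\epsilon)\mathrm{OPT}+25\epsilon b,\qquad\text{where }\ \epsilon b=O(g\lambda^4/\epsilon^3).$$
Replacing $\epsilon$ by $\epsilon/25$ proves part 2. Corollary A.5 gives part 1.

For part 3, the probe fractions that a commodity submits to lotteries in rounds $1,\dots,T$ sum to at most $\delta+T\beta\delta=O(\lambda^2/\epsilon)$. This bounds the expected number of changes of its main path. $\square$

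## D One path does not suffice

We prove Theorem 3.2. The idea is that an agent cannot tell an instance in which few others want its alternative edge from one in which everybody does.

### D.1 The instance

The network has $n/L$ sources, $n$ sinks, and two hubs $A$ and $B$. For every source $j$ and every sink $v$:

- the edges $(j,A)$ and $(B,v)$ have capacity $1$;
- the edges $(j,B)$ and $(A,v)$ have capacity $n$.

There are $K=nN$ *flexible* commodities, $LN$ at each source. Flexible commodity $i$ gets an independent, uniformly random sink $v_i$. It has two paths, one through each hub, and starts on the path through $A$. Its initial memory may be any fixed function of its identifier and endpoints.

We add *fixed* commodities from $A$ to the sinks until every sink has exactly $K$ commodities in total. A fixed commodity has only one path. All demands are $1/N$.

Because of the fixed commodities, *the billboard is determined by the set of flexible commodities now routed through $B$, together with their sinks.*

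Let $M$ be the largest number of flexible commodities with a common sink. By the Chernoff bound, $\Pr[M>2N]\le n\exp(-N/3)\le n^{-2}$. If $M\le2N$, routing all flexible commodities through $B$ shows that $\mathrm{OPT}\le2$. Always $\mathrm{OPT}\ge1/2$, since a total demand of $n$ must cross a set of at most $2n$ unit-capacity edges.

Every flow has congestion at most $\max\{L,M/N\}\le n$. Hence, for all $t$,
$$\mathbb E\max\{1,|\mathbf f^t|\}\le2L.\tag{12}$$

### D.2 Safe agents move rarely

Let $T=\lfloor n/(64CL)\rfloor$. A flexible commodity is *waiting* until it first moves to $B$.

For each flexible $i$ and each sink $v$, the *ghost* $(i,v)$ is a copy of agent $i$ whose sink is $v$. It uses the coins of $i$ and reads the actual billboard, but adds no load. It *fires* in the round in which it first moves to $B$, provided that $i$ is waiting at the start of that round. Let $G_i$ be the number of ghosts of $i$ that fire in rounds $0,\dots,T-1$.

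**Lemma D.1** $\ \mathbb E\sum_iG_i\le2CLNnT$.

*Proof.* Fix a round $t$ and a sink $v$, and condition on the instance and on the past. Consider the waiting commodities $i$ whose ghost $(i,v)$ has not yet moved. Replace each of them by this ghost, including its memory. Then reassign the fixed commodities so that every sink again has $K$ commodities.

The result is a state of another instance in the family, with the same billboard. The substituted agents therefore act in it exactly as the ghosts do. Each one that moves puts load $1/N$ on the edge $(B,v)$. By $C$-safety, the expected number that move is at most $CN\max\{1,|\mathbf f^t|\}$.

Apply (12), and sum over $t$ and $v$. $\square$

**Lemma D.2** For each flexible $i$, the probability that $i$ stops waiting by time $T$ and $G_i\le n/4$ is at most $1/4$.

*Proof.* Fix all coins and the sinks of all other flexible commodities. Consider the run in which $i$ is forced to stay on $A$. Its billboards do not depend on $v_i$. They determine, for every $v$, the first round $\rho_v\le\infty$ in which ghost $(i,v)$ would move.

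The actual run agrees with this run up to the start of round $\rho_{v_i}$. If $\rho_{v_i}<T$, then $G_i=|\{v:\rho_v\le\rho_{v_i}\}|$. At most $n/4$ values of $v_i$ make this number at most $n/4$, and $v_i$ is uniform. $\square$

*Proof of Theorem 3.2.* By the two lemmas and Markov's inequality, the expected number of commodities that stop waiting by time $T$ is at most
$$\frac K4+\frac4n\,\mathbb E\sum_iG_i\le\frac K4+8CLNT\le\frac{3K}8 .$$
So with probability at least $1/2$, at least $K/4$ commodities are still waiting at time $T$. In that case one of the $n/L$ edges $(j,A)$ has had load at least $L/4$ throughout.

With probability at least $1/2-n^{-2}\ge1/3$, this happens and also $M\le2N$. By averaging, some fixed choice of sinks has $M\le2N$ and gives probability at least $1/3$ over the coins alone. $\square$
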